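# THE NUMBER OF HESSIAN PRODUCTS NEEDED TO MINIMIZE A CONVEX QUADRATIC SUBJECT TO BOUNDS AND ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A strictly convex quadratic is to be minimized with bounds on $m$ of its variables, the others being free. The Hessian is available only through matrix–vector products. If it has $r$ distinct eigenvalues, the standard methods guarantee a solution after about $rm$ products. We show that in exact arithmetic $r+m$ products suffice for any prescribed accuracy.

For a general spectrum, $m$ bounds cost no more than $m$ products plus one unconstrained solve to $m$ binary digits, up to a logarithmic factor. We prove matching lower bounds for randomized algorithms, for unrestricted dimension and inverse-polynomial accuracy. They hold for the minimization problem when the smallest eigenvalue is polynomially separated from the others. For computing the matrix of the dual problem they hold for every spectrum of condition number at least 2.

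The saving does not survive polynomially small errors. For an explicit spectrum of $r$ points and relative errors $2^{-\beta}$ in the products, with $\beta\ge C\log(rm)$, the cost is $r+m+rm/\beta$ up to a factor of order $\log(rm)$.

## Introduction

The problem studied here is

$$\text{minimize } f(x)=\tfrac12x^TQx+g^Tx\quad\text{subject to } a_j\le x_j\le b_j,\ \ 1\le j\le m, \tag{1}$$

where $x\in\mathbb R^n$ and $1\le m\le n$. Bounds may be infinite, and the origin is feasible. The eigenvalues of the symmetric matrix $Q$ lie in a compact set $\Sigma\subset(0,\infty)$, and $\kappa=\max\Sigma/\min\Sigma$. An algorithm is given $g$, $\Sigma$ and the bounds. It learns about $Q$ only from products $Qv$, each of which is one gradient difference. All other arithmetic is exact and free.

Let $x^*$ be the minimizer and $f^*=f(x^*)$. For $0<\epsilon<1$, a feasible $x$ is an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon(f(0)-f^*)$. Let $K(\Sigma,m,\epsilon)$ be the least positive integer $t$ such that, in every dimension, some randomized algorithm with at most $t$ products finds an $\epsilon$-solution of each instance with probability at least $2/3$.

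Brayton and Cullum [1] obtain each search direction of their box-constrained method from a problem of the form (1). There $m$ is the number of active bounds, and $Q$ is a stored, possibly indefinite, quasi-Newton matrix. They pass to a dual problem of size $m$ with matrix $E^TQ^{-1}E$, where $E$ consists of the first $m$ columns of the identity. Forming this matrix requires $m$ linear solves. They also ask that a method tolerate errors in its gradients. We ask whether each bound must really cost one solve, and whether errors change the answer.

The cost of one solve by conjugate gradients [2] is governed by

$$N(\Sigma,\theta)=\min\{\deg q:\ q(0)=1,\ |q|\le\theta\text{ on }\Sigma\},$$

which is at most $r$ if $\Sigma$ has $r$ points. Separate solves, block conjugate gradients [3], and conjugate gradients on a face, as used in [4] and [5], all have termination bounds of order $rm$. We replace this by $r+m$. In general the controlling quantity is

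$$P(\Sigma,m)=m+N(\Sigma,2^{-m}).$$

It can be much smaller than $m\,N(\Sigma,\tfrac12)$ when conjugate gradients converge superlinearly.

Lower bounds for one linear system go back to Nemirovsky [6]. Randomized lower bounds for linear systems and related spectral problems are in [7]–[10]. We know of no earlier bound, upper or lower, in terms of $P(\Sigma,m)$.

Several of our tools are borrowed. The algorithm combines an elimination of the kind used for Sylvester equations [11] with the invariance of Krylov spaces under shifts [12]. The lower bounds use Schur complements of Wishart matrices as in [8], gradual exposure of a random rotation as in [9], and a quantitative version of an argument of Flanders [13]. Determinants were used to measure progress on several eigenvectors in [7]. The idea that errors act by widening the spectrum is Greenbaum's [14]. Inexact data are repaired into exact data for a nearby problem in [15].

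Section 2 collects facts about $N$. Section 3 gives the algorithm (Theorem 1). Section 4 describes what $t$ products can reveal, and Section 5 proves the lower bounds (Theorems 2 and 3). Section 6 treats errors (Theorems 4 and 5).

Throughout, $c$ and $C$ are positive absolute constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm. The $k$th largest singular value is $\sigma_k$. For a square matrix, the subscript $E$ denotes the leading $m\times m$ block. We write $\|y\|_Q^2=y^TQy$ and note that

$$f(y)-f^*\ge\tfrac12\|y-x^*\|_Q^2\quad\text{for feasible }y. \tag{2}$$

## 2. Polynomial Degrees.

Taking powers of a polynomial shows that

$$N(\Sigma,\theta^j)\le j\,N(\Sigma,\theta),\qquad j=1,2,\dots \tag{3}$$

**Lemma 1.** (a) The polynomial defining $N(\Sigma,\theta)$ may be taken to have all its zeros in $[\min\Sigma,\max\Sigma]$.

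(b) If $D<N(\Sigma,2^{-k})$, there are distinct $\lambda_1,\dots,\lambda_{D+1}\in\Sigma$ such that
$$|q(\omega)|\le2^k\max_i|q(\lambda_i)|$$
whenever $\deg q\le D$ and $0\le\omega<\min\Sigma$.

**Proof of Lemma 1.** (a) Write $q(z)=\prod(1-zw_i)$. For $z\in\Sigma$, the factor $|1-zw_i|=z|1/z-w_i|$ does not increase when $w_i$ is replaced by the nearest point of $[1/\max\Sigma,1/\min\Sigma]$.

(b) Every $q$ of degree at most $D$ satisfies $|q(0)|\le2^k\max_\Sigma|q|$. By duality and Carathéodory's theorem for boundary points, $q(0)=\sum\alpha_iq(\lambda_i)$ for all such $q$, with at most $D+1$ nodes in $\Sigma$ and $\sum|\alpha_i|\le2^k$. There are exactly $D+1$ nodes, since otherwise $\prod(z-\lambda_i)$ violates the identity. So $\alpha_i$ is the value at $0$ of the $i$th Lagrange polynomial. Its value at $\omega$ is no larger in modulus. Q.E.D.

**Example 1.** Let $r\ge3$, $R=r-2$, and
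$$\Sigma_+=\{1+2R^2(1-\cos(\pi j/R)):\ 0\le j\le R\}.$$
The map $\xi(z)=1-(z-1)/(2R^2)$ sends these $r-1$ points to the extreme points of the Chebyshev polynomial $T_R$. Lagrange interpolation gives $|q(0)|\le T_R(\xi(0))\max_{\Sigma_+}|q|$ for $\deg q\le R$. Since $T_R(\xi(0))\le\cosh1<2$, we have $N(\Sigma_+,\theta)=r-1$ for all $\theta\le\frac12$.

## 3. Outline of Algorithm.

Scale so that $\min\Sigma=1$. Let $h_0,\dots,h_m$ be vectors of norm at most 1, and let $0<\eta\le1/m$. We give the $i$th system $Qy=h_i$ its own small shift $\omega_i=-i\eta$. Distinct shifts allow all the right-hand sides to be merged into one.

**A. Merging.** Let $h(z)=\sum_{j=0}^m d_jz^j$ be the vector polynomial with $h(\omega_i)=h_i$ for all $i$. With $m$ products compute
$$u_m=d_m,\qquad u_j=Qu_{j+1}+d_j\quad(j=m-1,\dots,0).$$

**B. One Krylov Space.** Compute $Qu_0,Q^2u_0,\dots$. After $j$ products, let $v_i$ minimize $\|(Q-\omega_iI)v-u_0\|$ over the span of $u_0,\dots,Q^{j-1}u_0$. Stop when all $m+1$ residuals are at most $\eta$.

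**C. Separation.** Set $y_i=v_i-\sum_{j=1}^m\omega_i^{j-1}u_j$. Each $Qy_i$ is a combination of products already computed.

**D. Small Quadratic Program.** Minimize $f$ over the feasible points in the span of $y_0,\dots,y_m$. This needs no further products.

**Lemma 2.** Steps A–C use at most $m+N(\Sigma,(\eta/2\kappa)^{m+1})$ products, and $\|y_i-Q^{-1}h_i\|\le(m+1)\eta$ for all $i$.

**Theorem 1.** For every $\Sigma$, $m$ and $\epsilon$, a deterministic algorithm finds an $\epsilon$-solution of (1) with at most

$$m+N\Big(\Sigma,\ \Big(\frac{\epsilon}{2\kappa(m+1)}\Big)^{3(m+1)}\Big) \tag{4}$$

exact products. It uses only the extreme points of $\Sigma$. In particular, $r+m$ products suffice when $\Sigma$ has $r$ points.

**Proof of Lemma 2.** The recursion in A telescopes to
$$(Q-\omega I)\sum_{j=1}^m\omega^{j-1}u_j=u_0-h(\omega).$$
Hence $(Q-\omega_iI)y_i-h_i$ is the residual of $v_i$, which has norm at most $\eta$. Also $\|(Q-\omega_iI)^{-1}\|\le1$ and $\|(Q-\omega_iI)^{-1}-Q^{-1}\|\le m\eta$. This gives the error bound.

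Let $L_i$ be the Lagrange polynomials for the nodes $\omega_i$. Then $u_0=\sum L_i(Q)h_i$, so
$$\|u_0\|\le\sum_{i=0}^m\frac{(2\kappa/\eta)^m}{i!\,(m-i)!}\le2(2\kappa/\eta)^m.$$
Take $q$ from Lemma 1(a) with $\theta=(\eta/2\kappa)^{m+1}$. Its zeros are positive, so $q(\omega_i)\ge1$. After $\deg q$ products in B, the residual polynomial $q(z)/q(\omega_i)$ is available for the $i$th system. It gives a residual of at most $\theta\|u_0\|\le\eta$. Q.E.D.

**Proof of Theorem 1.** Take $h_i=e_i$ for $1\le i\le m$. Let $h_0$ be the normalized component of $g$ orthogonal to these, or zero if that component vanishes. Put $\gamma=\sqrt\epsilon/(4\kappa^2)$ and $\eta=\gamma/(m+1)^{3/2}$. The count in Lemma 2 is then at most (4).

The gradient $Qx^*+g$ lies in the range of $E$. Thus $Qx^*=\sum\nu_ih_i$ with $\|\nu\|=\|Qx^*\|$, and $\tilde x=\sum\nu_iy_i$ satisfies $\|\tilde x-x^*\|\le\gamma\|Qx^*\|$.

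Let $Y=[y_1,\dots,y_m]$. Since $\|Y-Q^{-1}E\|\le\gamma$ and $E^TQ^{-1}E\succeq I/\kappa$, we have $\|Y\|\le3/2$ and $\|(E^TY)^{-1}\|\le2\kappa$. The point
$$\hat x=\tilde x+Y(E^TY)^{-1}E^T(x^*-\tilde x)$$
has the same first $m$ coordinates as $x^*$, so it is a candidate in step D. Moreover $\|\hat x-x^*\|\le4\kappa\gamma\|Qx^*\|$. Using (2) at $y=0$,
$$f(\hat x)-f^*=\tfrac12\|\hat x-x^*\|_Q^2\le8\kappa^4\gamma^2\|x^*\|_Q^2\le\epsilon\,(f(0)-f^*).$$
Q.E.D.

The vector $u_0$ can be exponentially large, so the algorithm relies on cancellation. Section 6 shows that any algorithm making this saving needs very accurate products.

## 4. What the Products Reveal.

Let $p=m+t$. A *chain* of length $t$ is a $p\times(p+t)$ matrix polynomial $V=V_t$ built by
$$V_0=I_p,\qquad V_j(z)=[\,V_{j-1}(z),\ zV_{j-1}(z)c_j\,]$$
from constant vectors $c_j$. Let $\mathcal A(V)$ be the linear space of all $A(z)=V(z)SV(z)^T$ with $S$ constant and symmetric.

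**Lemma 3.** Every minor of $V$ has degree at most $t$. Every minor of $A\in\mathcal A(V)$ has degree at most $2t$, and $A(z)-A(z')$ has rank at most $2t$.

**Proof of Lemma 3.** A minor of $V_j$ that uses the last column is $z$ times a linear combination of minors of $V_{j-1}$. This gives the first claim by induction, and the Cauchy–Binet formula gives the second. The third holds because $V(z)-V(z')$ has at most $t$ nonzero columns. Q.E.D.

We use Lemma 3 as follows. Suppose that the minors of order $k$ of a matrix polynomial $A$ have degree at most $D$, and that the $\lambda_i$ and $\omega$ are as in Lemma 1(b). Let $U$ and $U'$ hold the first $k$ left and right singular vectors of $A(\omega)$. Lemma 1(b), applied to $\det(U^TA(z)U')$, gives

$$\sigma_k(A(\omega))\le2\max_i\|A(\lambda_i)\|. \tag{5}$$

The next lemma says that, away from fewer than $k$ directions, a change at $\omega$ can then be imitated by a moderate change at the $\lambda_i$.

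**Lemma 4.** Let $1\le k\le p$. Let $\mathcal A$ be a linear space of symmetric $p\times p$ matrix polynomials, all satisfying
$$\sigma_k(A(\omega))\le3\max_{1\le i\le s}\|A(\lambda_i)\|.$$
There are a subspace $F$ of dimension less than $k$ and a linear map $\mathcal T$ with the following property. For each symmetric $\Delta$ vanishing on $F$, $\mathcal T\Delta$ is an $s$-tuple of symmetric matrices, $\|\mathcal T\Delta\|_F\le18p^3\|\Delta\|_F$, and

$$\sum_i\langle A(\lambda_i),(\mathcal T\Delta)_i\rangle=\langle A(\omega),\Delta\rangle\quad\text{for all }A\in\mathcal A. \tag{6}$$

**Proof of Lemma 4.** The set $\mathcal B=\{A(\omega):\max_i\|A(\lambda_i)\|\le1/3\}$ is convex and symmetric about the origin, and $\sigma_k\le1$ on it. Suppose first that it is bounded. Let $S$ maximize
$$\Phi(S)=\prod_j\max\{1,\sigma_j(S)\}$$
on its closure. Let $F$ be spanned by the eigenvectors of $S$ whose eigenvalues exceed 1 in modulus. Then $\dim F<k$.

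Take $B\in\mathcal B$ and a unit vector $u\perp F$. Let $q_0(\alpha)$ and $q_1(\alpha)$ be the determinants of the compressions of $S+\alpha B$ to $F$ and to $F+\mathbb Ru$. Then $|q_0(0)|=\Phi(S)$.

For $|\alpha|\le1/p$, convexity gives $\Phi(S+\alpha B)\le(1+1/p)^p\Phi(S)$. So both polynomials are at most $e\Phi(S)$ in modulus on this interval. Their degrees are at most $p$, and Bernstein's inequality bounds their derivatives at 0 by $ep^2\Phi(S)$. The compression of $S$ to $F+\mathbb Ru$ is block diagonal, so
$$q_1'(0)=q_0(0)\,u^TBu+q_0'(0)\,u^TSu.$$
Since $|u^TSu|\le1$, we obtain $|u^TBu|\le2ep^2\le6p^2$.

If $\mathcal B$ is unbounded, intersect it with balls of increasing radius and take a limit point of the resulting subspaces. In either case, with $\Pi$ the projector onto $F^\perp$,
$$\|\Pi A(\omega)\Pi\|\le18p^2\max_i\|A(\lambda_i)\|.$$
The linear map $(A(\lambda_i))_i\mapsto\Pi A(\omega)\Pi$ is therefore well defined. Its norm with respect to $\|\cdot\|_F$ is at most $18p^3$. Let $\mathcal T$ be its adjoint. Q.E.D.

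We now describe the random Hessians. Fix a positive diagonal matrix $\hat Q$ of order $n>m+2t$. Let $B=[B_0,B_1]$, where $B_0$ is a random $n\times m$ matrix of rank $m$ and $B_1$ is an independent standard Gaussian $n\times t$ matrix. For each eigenvalue $\lambda$ of $\hat Q$, let $Z_\lambda$ be the $p\times p$ Gram matrix of the columns of $B$ projected onto that eigenspace.

Put $\Gamma=B_0^TB_0$. Choose $O$ uniformly among the orthogonal matrices with $OE=B_0\Gamma^{-1/2}$, and set $Q=O^T\hat QO$. Then

$$E^TQ^{-1}E=\Gamma^{-1/2}\Big(\sum_\lambda (Z_\lambda)_E/\lambda\Big)\Gamma^{-1/2}. \tag{7}$$

**Lemma 5.** An algorithm that is given $\Gamma$ and makes $t$ products with $Q$ can be simulated, with the same joint law of $B_0$ and the output, by a randomized procedure that builds a chain $V$ of length $t$. The only information about $B$ that this procedure uses is the current value of

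$$\tau=\sum_\lambda V(\lambda)^TZ_\lambda V(\lambda). \tag{8}$$

**Proof of Lemma 5.** Let the vector polynomial $\sum v_jz^j$ represent the vector $\sum\hat Q^jBv_j$. Then $\tau$ is the Gram matrix of the vectors represented by the columns of $V$. In particular it contains $\Gamma$.

We expose $O$ on a growing subspace $\mathcal K$, initially the range of $E$. Each vector of $O\mathcal K$ is kept represented by a combination of columns of $V$. Given $B_0$ and the past, $O$ is a uniform isometry from $\mathcal K^\perp$ to $(O\mathcal K)^\perp$.

Suppose a query $x$ has a component normal to $\mathcal K$. The image of its direction is uniform on the unit sphere of $(O\mathcal K)^\perp$. Realize that image as the normalized projection of the next unused column of $B_1$, and enlarge $\mathcal K$.

Now $Ox$ is represented by some $V(z)c_j$. Append the column $zV(z)c_j$, which represents $\hat QOx$. If this vector has a component normal to $O\mathcal K$, the preimage of its direction is uniform on the unit sphere of $\mathcal K^\perp$. Draw that preimage with the procedure's own randomness, and enlarge $\mathcal K$ again.

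This determines $Qx$. All coefficients used are computed from entries of $\tau$, and none involves an unused column of $B_1$. Q.E.D.

Fix the procedure's own randomness. The final $\tau$ is then a function of $Z=(Z_\lambda)$, and it determines $V$ and the output. By induction along the chain, $Z+H$ gives the same $\tau$ as $Z$ exactly when

$$\sum_\lambda\langle A(\lambda),H_\lambda\rangle=0\quad\text{for all }A\in\mathcal A(V). \tag{9}$$

So the fibers of $\tau$ are affine spaces. Fubini's theorem, applied to one linear measurement at a time, decomposes Lebesgue measure as

$$dZ=d\tau\;d_\tau Z. \tag{10}$$

Here $d_\tau Z$ is Lebesgue measure on the fiber, and $d\tau$ is a $\sigma$-finite measure on the values of $\tau$. Objects that depend on $\tau$, such as $F$, are selected measurably.

Finally, we need the density of $Z$ to vary slowly. A Wishart matrix with $d$ degrees of freedom means $G^TG$, with $G$ standard Gaussian of size $d\times p$.

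**Lemma 6.** Let $d\ge2000p^3$. Let $M=(M_i)$ consist of at most $2p$ independent Wishart matrices with $d$ degrees of freedom, with joint density $\pi$. The event
$$\mathcal G=\Big\{\sum_i\|M_i-dI\|_F^2\le400dp^3\Big\}$$
has probability at least $0.99$. If $M\in\mathcal G$ and $\|H\|_F\le\sqrt d/(400p^{3/2})$, then
$$\tfrac d2I\preceq M_i+H_i\preceq\tfrac{3d}2I,\qquad \pi(M+H)\ge0.9\,\pi(M).$$

**Proof of Lemma 6.** We have $\mathbb E\|M_i-dI\|_F^2=dp(p+1)$, so Markov's inequality gives the first claim. The segment from $M$ to $M+H$ stays within $21\sqrt{dp^3}\le d/2$ of $(dI,\dots,dI)$. The gradient of $\log\pi$ has blocks $\frac12M_i^{-1}((d-p-1)I-M_i)$, so its norm on the segment is at most $22\sqrt{p^3/d}$. Hence $\log\pi$ changes by at most $22/400$. Q.E.D.

## 5. Lower Bounds.

Theorem 2 concerns the matrix of the dual problem, and hence also the solution of $m$ linear systems. Theorem 3 concerns problem (1), where an algorithm need not form that matrix.

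**Theorem 2.** Let $\min\Sigma=1$, $\kappa\ge2$, $P=P(\Sigma,m)$ and $\epsilon\le c/(\kappa P^{10})$. Any randomized algorithm that computes $E^TQ^{-1}E$ to within $\epsilon$ in norm, with probability $2/3$ and in every dimension, needs at least $P/12$ products. A deterministic algorithm needs at most $CP\log(m\kappa/\epsilon)$.

**Theorem 3.** Let $\Sigma_+\subset(0,\infty)$ be any compact set, and let $P=P(\Sigma_+,m)$. Let $\Sigma=\{\mu\}\cup\Sigma_+$, where

$$0<\mu\le\frac{\min\Sigma_+}{CP^{15}}. \tag{11}$$

Then for $\epsilon\le1/\kappa$,
$$cP\le K(\Sigma,m,\epsilon)\le CP\log(\kappa/\epsilon).$$
The lower bound holds even if the constraints are $x_j\ge0$, $1\le j\le m$, and all are known to be active at $x^*$.

Some separation is necessary in Theorem 3. For $\Sigma=[1,\kappa]$, accelerated projected gradients use $O(\sqrt\kappa\log(2/\epsilon))$ products for every $m$, while $P(\Sigma,m)$ has order $m\sqrt\kappa$.

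In both proofs $k=\lceil m/2\rceil$.

**Proof of Theorem 2.** The upper bound follows from (3) and Lemma 2 with $\eta=\epsilon/(m+1)^{3/2}$.

Suppose that $t<P/12$ products suffice, and put $N_k=N(\Sigma,2^{-k})$. By (3), $P\le2(k+N_k)\le6\max\{k,N_k-k\}$. So $2t+k<N_k$ or $2t<k$. We choose nodes such that, for every chain, Lemma 4 applies at $\omega=0$ to the space of all
$$\tilde A(z)=S-zA(z),\qquad S=S^T\text{ constant},\ A\in\mathcal A(V).$$

In the first case take the nodes of Lemma 1(b) with $D=2t+k$. The matrix $\tilde A$ is the product of $[I,zV]$, a constant matrix, and $[I,V]^T$. By Lemma 3 its minors of order $k$ have degree at most $2t+k$, so (5) applies.

In the second case take the nodes $1$ and $\kappa$. We have
$$(1-1/\kappa)S=\tilde A(1)-\tilde A(\kappa)/\kappa+(A(1)-A(\kappa)),$$
and the last term has rank less than $k$. As $\kappa\ge2$, the hypothesis of Lemma 4 follows.

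In either case there are at most $2p$ nodes. Let $\hat Q$ have each node as an eigenvalue of multiplicity $d=7200^2p^9$, and let $B$ be standard Gaussian. Then $Z$ has the law of $M$ in Lemma 6. Apply Lemma 5, and fix its randomness so that the probability of success is at least $2/3$.

Given $\tau$, choose a unit vector $u\perp F$ supported on the first $m$ coordinates. Put $H_i=\lambda_i(\mathcal T(uu^T))_i/\kappa$, so that $\|H\|_F\le18p^3$. Equation (6) with $S=0$ shows that $H$ satisfies (9). With $A=0$ it shows that $\sum H_i/\lambda_i=uu^T/\kappa$.

The map $Z\mapsto Z+H$ therefore preserves $\tau$, $\Gamma$ and the output. By (10) it also preserves Lebesgue measure. On $\mathcal G$ we have $\Gamma\preceq3pdI$, so the map changes (7) by at least $1/(3pd\kappa)$. This exceeds $2\epsilon$, because $p\le2P$.

Thus the successes in $\mathcal G$ are mapped to failures. By Lemma 6 these failures have probability at least $0.9(2/3-0.01)>1/3$, a contradiction. Q.E.D.

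**Proof of Theorem 3.** Multiplying a polynomial by $1-z/\mu$ shows that $N(\Sigma,\theta)\le1+N(\Sigma_+,\theta/\kappa)$. Since $m\le\kappa$, the upper bound follows from (3) and (4).

For the lower bound we use the following estimate of Edelman [16] and Szarek [17]. There are absolute constants $0<c_1\le1\le C_1$ such that a standard Gaussian $j\times j$ matrix $Y$ satisfies

$$c_1\zeta\le\Pr\{\sigma_j(Y)\le\zeta/\sqrt j\}\le C_1\zeta,\qquad0<\zeta\le1. \tag{12}$$

Fix $\gamma=c_1/(64C_1)$, $\zeta=\gamma/30$ and $\rho=c_1\zeta/64$. Fix $J$ with $3^{-J}\le\rho$. Scale so that $\min\Sigma_+=1$, and put $L=\max\Sigma_+$.

Suppose that $K=K(\Sigma,m,\epsilon)<P/(24J)$. Run the algorithm $J$ times, evaluate $f$ at each output, and keep the best feasible point, the origin included. This fails with probability at most $\rho$. We reserve one more product for forming $g$. The total $t=J(K+1)+1$ satisfies
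$$2t<P/4\le\max\{k,N(\Sigma_+,2^{-k})\}.$$

If $2t<N(\Sigma_+,2^{-k})$, take the nodes $\lambda_1,\dots,\lambda_s$ of Lemma 1(b) with $D=2t$. Otherwise $2t<k$, and we take any single node of $\Sigma_+$. By Lemma 3, together with (5) in the first case, Lemma 4 applies to $\mathcal A(V)$ at $\omega=\mu$. Note that $s+1\le2p\le4P$.

*The instance.* Let $d=C_2p^{13}$, with $C_2$ a large integer constant. Give each $\lambda_i$ multiplicity $d$, and give $\mu$ multiplicity $m+d$. Let $B$ be standard Gaussian, except that in $d$ of the rows belonging to $\mu$ the first $m$ entries are multiplied by $\sqrt\mu$. With $\Lambda=\operatorname{diag}(\sqrt\mu I_m,I_t)$,
$$Z_\mu=W+\Lambda M_0\Lambda,\qquad Z_{\lambda_i}=M_i.$$
Here $W$ is Wishart with $m$ degrees of freedom, and $M=(M_0,\dots,M_s)$ is independent of $W$ and as in Lemma 6. The role of $M_0$ is to give $Z$ a density conditional on $W$, namely a constant times $\pi(M)$.

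Put
$$x^0=E\Gamma^{-1/2}e_1,\qquad g=Qx^0+2L\|x^0\|\,E(1,\dots,1)^T,$$
and impose $x_j\ge0$ for $j\le m$. If $x$ minimizes $f$ on the face $E^Tx=0$, then $\|Q(x+x^0)\|\le L\|x^0\|$. So the first $m$ components of the gradient at $x$ are positive, and $x=x^*$. By (7), the quantity $\psi=(2f^*+\|x^0\|_Q^2)/\mu$ equals

$$\psi=e_1^T\Big(W_E+\mu(M_0)_E+\mu\sum_{i\ge1}(M_i)_E/\lambda_i\Big)^{-1}e_1. \tag{13}$$

Define $\hat\psi$ in the same way from the computed value of $f$. Since $\epsilon\le\mu/L$, an $\epsilon$-solution gives

$$\psi\le\hat\psi\le\psi+\|x^0\|^2. \tag{14}$$

Apply Lemma 5, and fix its randomness so that (14) fails with probability at most $\rho$. Now $\hat\psi$ is a function of $\tau$. We shall find two values of $X=(W,M)$ that give the same $\tau$, both satisfy (14), and have very different $\psi$.

*A second instance with the same $\tau$.* Fix a subspace $F$ of dimension $m-j<k$, so that $j>m/2$. Write $W=G^TG$, and split $G$ into its projections onto $GF$ and $(GF)^\perp$. This gives $W=W_F+S$, where $W_F$ has rank $m-j$ and $S$ is the Schur complement. The matrix $S$ is independent of $W_F$ and has the law of $S'=\Pi G'^TG'\Pi$, where $G'$ is standard Gaussian of size $j\times p$. Replacing $S$ by an independent $S'$ is therefore a reversible transition for the law of $W$.

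Draw $X$, and make this replacement using the subspace $F=F(\tau)$ of Lemma 4. Put $\Delta=S'-S$, and define $X'$ by
$$W'=W+\Delta,\qquad M_0'=M_0,\qquad M_i'=M_i-(\mathcal T\Delta)_i\quad(i\ge1).$$
By (6) and (9), $X'$ gives the same $\tau$ as $X$.

Let $\nu$ be the law of $(X,X')$ weighted by $\min\{1,\pi(M')/\pi(M)\}$. By (10), it is a constant multiple of
$$d\tau\ \ \omega_\tau(dW,dW')\ \ \min\{\pi(M),\pi(M')\}\ d_\tau Z,$$
where $\omega_\tau$ is the symmetric law of $(W,W')$ for the fixed subspace $F(\tau)$. For fixed $\tau,W,W'$, the map $Z\mapsto Z'$ is a translation of the fiber. Exchanging $W$ and $W'$ reverses that translation. Hence $\nu$ is symmetric in $X$ and $X'$, and for every event $\mathcal E$,

$$\nu\{X'\in\mathcal E\}=\nu\{X\in\mathcal E\}\le\Pr\{X\in\mathcal E\}. \tag{15}$$

*The two values of $\psi$.* By (13), $\psi\le e_1^TW_E^{-1}e_1$, which is the reciprocal of a $\chi_1^2$ variable. So $\psi\le100$ with probability at least $0.92$. With probability at least $1/2$, therefore, $X$ satisfies (14) and
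$$\psi\le100,\qquad M\in\mathcal G,\qquad\operatorname{tr}W\le100p^2.$$

The kernel of $W_F$ contains a $j$-dimensional space of vectors supported on the first $m$ coordinates. On that space $u^TW'u=\|G'\Pi u\|^2$. Restrict $G'$ to a $j$-dimensional subspace of $F^\perp$ containing these vectors $\Pi u$. Conditionally on $X$, the restriction $Y$ is a standard Gaussian $j\times j$ matrix. Since $\Pi$ is a contraction, $\lambda_{\min}(W_E')\le\sigma_j(Y)^2$. By (12) and Markov's inequality, with conditional probability at least $c_1\zeta/4$,
$$\lambda_{\min}(W_E')\le\zeta^2/m,\qquad\operatorname{tr}S'\le4p^2/(c_1\zeta).$$

Let $\mathcal H$ be the event that all these conditions on $X$ and $X'$ hold. It has probability at least $c_1\zeta/8=8\rho$. On $\mathcal H$ we have $\|\Delta\|_F\le Cp^2$ and $\|\mathcal T\Delta\|_F\le Cp^5$. For large $C_2$, Lemma 6 applies and gives $\nu(\mathcal H)\ge7\rho$.

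Let $v$ be a unit eigenvector for the smallest eigenvalue of $W_E$. Up to sign it is uniform on the sphere and independent of the eigenvalues. By (12),
$$\Pr\{\lambda_{\min}(W_E)\le\zeta^2/m,\ |v_1|\le\gamma/\sqrt m\}\le C_1\zeta\gamma=\rho.$$
Apply (15) to this event and to the failure of (14). We obtain a pair in $\mathcal H$ for which $X'$ satisfies (14) and its eigenvector has $|v_1'|>\gamma/\sqrt m$.

For $X'$, the terms added to $W_E'$ in (13) have norm at most $3pd\mu$. By (11) this is at most $\zeta^2/m$. For positive definite $A$ we have $e_1^TA^{-1}e_1\ge(v_1')^2/(v'^TAv')$. Hence
$$\hat\psi\ge\psi'\ge\frac{\gamma^2/m}{2\zeta^2/m}=450.$$
For $X$ we have $\Gamma\succeq(d/2)I$, so $\|x^0\|^2\le1$ and $\hat\psi\le101$. The two values of $\hat\psi$ are equal, a contradiction. Q.E.D.

## 6. Errors.

Suppose now that a request for $Qv$ may return any $y$ with
$$\|y-Qv\|\le\delta\|Qv\|.$$
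The vector $g$ and the bounds remain exact. Let $K_\delta(\Sigma,m,\epsilon)$ be the corresponding cost, and let
$$\Sigma^\delta=\{\lambda(1+u):\lambda\in\Sigma,\ |u|\le\delta\}.$$
Parts (a) and (b) of Theorem 4 say that errors have the same effect as widening the spectrum. Part (c) says that each bound then costs one solve, up to the factor $\log(1/\delta)$.

**Theorem 4.** Let $0<\delta\le\epsilon\le1/20$.

(a) $K_\delta(\Sigma,m,\epsilon)\ge K(\Sigma^\delta,m,7\epsilon)$.

(b) Let $t$ be the bound (4) for $\Sigma^\delta$, and let $\delta'=\delta/(\kappa\sqrt{2t})$. Then $K_{\delta'}(\Sigma,m,13\epsilon)\le t$.

(c) Let $\Sigma=\{\mu\}\cup\Sigma_+$ and $\epsilon\le1/(14\kappa)$. Suppose that (11) holds for the set $\Sigma_+^\delta$, with $P=P(\Sigma_+^\delta,m)$. Then
$$K_\delta(\Sigma,m,\epsilon)\ge\frac{c\,m\,N(\Sigma_+,\frac12)}{\log(1/\delta)}.$$

**Theorem 5.** For every $r\ge3$ and $m\ge1$ there is a set $\Sigma$ of $r$ points, with $\kappa\le C(rm)^{17}$, such that for $\epsilon=1/(14\kappa)$,
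$$c(r+m)\le K(\Sigma,m,\epsilon)\le r+m.$$
For $\delta=2^{-\beta}$ with $\beta\ge C\log(rm)$,
$$c\Big(r+m+\frac{rm}\beta\Big)\le K_\delta(\Sigma,m,\epsilon)\le r+m+C\,\frac{rm\log(rm)}\beta.$$

We need two lemmas.

**Lemma 7.** Suppose that $|y^T(Q'-Q)y|\le\delta\|y\|_Q^2$ for all $y$, and that $\epsilon+6\delta<1$. Then an $\epsilon$-solution of (1) is an $(\epsilon+6\delta)$-solution of (1) with $Q'$ in place of $Q$.

**Proof of Lemma 7.** Let $f'$ be the new objective and put $\phi=-f^*$. By (2), $\|x^*\|_Q^2\le2\phi$, and an $\epsilon$-solution $x$ has $\|x\|_Q^2\le8\phi$. So $f'(x)\le-(1-\epsilon-4\delta)\phi$. For feasible $y$,
$$f'(y)\ge f^*+(\tfrac12-\delta)\|y-x^*\|_Q^2-\delta\|x^*\|_Q^2\ge-(1+2\delta)\phi.$$
Finally, $(1-\epsilon-6\delta)(1+2\delta)\le1-\epsilon-4\delta$. Q.E.D.

**Lemma 8.** Let $0<\delta\le\frac12$, $D=N(\Sigma^\delta,2^{-m})$ and $\ell=\ln(4\kappa^2D/\delta)$. Then $D\ge m\,N(\Sigma,\frac12)/(16\ell)$.

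**Proof of Lemma 8.** The claim is clear if $m<8\ell$. Otherwise put $j=\lfloor m/(8\ell)\rfloor$, and scale so that $\min\Sigma=1$. By Lemma 1(a), take the polynomial defining $D$ to be $q(z)=\prod_{i=1}^D(1-zw_i)$, with $1/(2\kappa)\le w_1\le\dots\le w_D\le2$. Keep every $j$th factor:
$$\tilde q(z)=\prod_{1\le i\le D/j}(1-zw_{ij}).$$

Fix $z\in\Sigma$, and put $\alpha_i=\max\{|1-zw_i|,\ \delta/(2\kappa D)\}$. Bernstein's bound for the growth of a polynomial off the interval $[z(1-\delta),z(1+\delta)]$ gives
$$\prod_i\alpha_i\le\big|q\big(z(1+\sqrt{-1}\,\delta/D)\big)\big|\le e\,2^{-m}.$$

The sequence $\ln\alpha_i$ decreases and then increases, within a range of length $\ell$. Its total variation is thus at most $2\ell$, and each term is at least $-\ell$. Compare each full block of $j$ terms with its last term, and allow for fewer than $j$ terms left over. This gives
$$j\ln|\tilde q(z)|\le\sum_i\ln\alpha_i+3j\ell\le1-m\ln2+3j\ell.$$
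Since $m\ge8j\ell$ and $\ell>2$, we get $|\tilde q(z)|\le\frac12$. Hence $N(\Sigma,\frac12)\le D/j\le16\ell D/m$. Q.E.D.

**Proof of Theorem 4.** (a) Given $Q'$ with spectrum in $\Sigma^\delta$, replace each eigenvalue $\lambda(1+u)$ by $\lambda$ to obtain $Q$. Exact products with $Q'$ are admissible erroneous products with $Q$. Apply Lemma 7.

(b) Run the algorithm of Theorem 1 for $\Sigma^\delta$. Orthonormalize its requests into $v_1,v_2,\dots$, and answer the original requests by linearity. Let $y_j=Qv_j+\xi_j$ be the vector returned for $v_j$. For each $i<j$, overwrite its component along $v_i$ by $y_i^Tv_j$.

Let $\bar\xi_j$ be the part of $\xi_j$ orthogonal to $v_1,\dots,v_{j-1}$. The corrected answers are exact products with the symmetric matrix
$$Q'=Q+\sum_j\big(\bar\xi_jv_j^T+v_j\bar\xi_j^T-(v_j^T\bar\xi_j)v_jv_j^T\big).$$
We have $\|Q'-Q\|_F\le\sqrt{2t}\,\delta'\max\Sigma=\delta\min\Sigma$. So the spectrum of $Q'$ lies in $\Sigma^\delta$. The algorithm is deterministic, so it returns an $\epsilon$-solution for $Q'$ within $t$ products. Apply Lemma 7 with the two matrices exchanged and with $2\delta$ in place of $\delta$.

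(c) By (a) and Theorem 3, $K_\delta\ge cD$, where $D=N(\Sigma_+^\delta,2^{-m})$. By (11), $D\le\kappa\le1/(14\delta)$. Lemma 8 therefore applies to $\Sigma_+$ with $\ell\le4\ln(1/\delta)$. Q.E.D.

**Proof of Theorem 5.** Take $\Sigma_+$ from Example 1. For $\delta\le\frac12$, the set $\Sigma_+^\delta$ lies in $[\frac12,10r^2]$, so Chebyshev polynomials give $P(\Sigma_+^\delta,m)\le Crm$. Take $\Sigma=\{\mu\}\cup\Sigma_+$ with $\mu=c(rm)^{-15}$, so that (11) holds for all these sets. The bounds on $K$ follow from Theorems 1 and 3. The lower bound on $K_\delta$ follows from $K_\delta\ge K$ and Theorem 4(c).

For the upper bound, put $\delta_1=2^{-\beta/2}$ and $U=T_{R+1}-T_{R-1}$. The polynomial $U$ vanishes at the points $\cos(\pi j/R)$, has derivative at most $CR^2$ in modulus within $3\delta_1$ of them, and satisfies $U(\xi(0))\ge2/R$. Hence
$$q(z)=(1-z/\mu)\,U(\xi(z))/U(\xi(0))$$
has degree $r$, equals 1 at the origin, and satisfies $|q|\le C\kappa r^3\delta_1\le2^{-\beta/4}$ on $\Sigma^{\delta_1}$.

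By (3), the bound (4) for $\Sigma^{\delta_1}$ and accuracy $\epsilon/13$ is a number $t\le m+r+Crm\log(rm)/\beta$. For $\beta\ge C\log(rm)$ we have $\delta_1\le\epsilon/13$ and $2^{-\beta}\le\delta_1/(\kappa\sqrt{2t})$. Theorem 4(b) completes the proof. Q.E.D.

## 7. Summary.

With exact products, the $m$ solves behind the dual problem of [1] can be merged into one solve of higher accuracy. For $r$ distinct eigenvalues this reduces the cost of (1) from order $rm$ to $r+m$, which is optimal in the worst case up to a constant factor. For a general spectrum the cost is $m+N(\Sigma,2^{-m})$ up to a logarithm, under the hypotheses of Theorems 2 and 3. When the products have polynomially small errors and the smallest eigenvalue is separated, one solve per bound is again necessary up to a logarithm.

Two cases are not settled. We have not determined the cost of (1) for spectra that violate (11). Also, $m$ counts the bounded variables. The upper bounds do not cover problems with many bounds of which an unknown set of $m$ is active, although the lower bounds do.
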